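# Sampling Complexity of Low Pass Graph Signal Detection via Counting: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Zhang, He and Wai, which bounds the number of samples needed to detect low pass graph signals on a stochastic block model with the $K$-means score. The existing proof imports concentration theorems for random graph Laplacians and for sample covariance matrices, together with the Davis-Kahan theorem. We replace both concentration theorems by one counting argument, and finish with a two-line trace inequality. The threshold range of the original theorem is kept. Its restriction on the noise variance and a factor of $\sqrt{8K}$ in its sample size condition are removed. The companion theorem for $K=1$ follows from the same estimate.

## I. Introduction

Many methods in graph signal processing assume that the data come from a low pass graph filter. Zhang, He and Wai [1] showed that this assumption can be tested without knowing the graph. For a graph with $K\ge2$ clusters, their detector thresholds the $K$-means score of the top $K$ eigenvectors of the sample covariance. Their main result [1, Theorem 2] is a finite-sample guarantee under the stochastic block model (SBM).

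Most of the work behind that guarantee is done by cited results. The graph is controlled by a Laplacian concentration theorem [2], which builds on Oliveira's matrix concentration inequality [3]. The samples are controlled by a separate theorem of Bunea and Xiao [4]. Both bounds are passed through a Davis-Kahan theorem [5], and the resulting eigenbases are aligned by orthogonal matrices. The only later analysis we know of, by Nguyen and Wai [6], treats partial observations and relies on the same concentration results.

We prove the theorem without invoking any of these results. Our contributions are:

- We show that one crude count controls the adjacency matrix, the degrees and the sample covariance. In the expansion of a $2k$th moment, each index is either new or a repeat of one of at most $k$ earlier indices. This observation and Markov's inequality suffice, even for the explicit constant in [1].
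- We use the score as a distance between projection matrices, so that no principal angles or alignments appear. Degree normalization takes one entrywise comparison.
- We obtain slightly stronger forms of both [1, Theorem 1] and [1, Theorem 2].

The techniques have classical sources. Sorting the steps of a walk into new and repeated ones belongs to the trace method of Wigner and of Füredi and Komlós [7]; see [8, Sec. 2.3]. Its delicate part is unnecessary here, because the theorem allows a loss of $\sqrt{\log N}$. Moment expansions for independent sums are also standard; see [9] for sharper inequalities for vectors. Our trace inequality is the variational argument of Vu and Lei [10], which we reprove. The projection form of the score comes from [11], [12], and its Lipschitz property is used in [6]. Treating the degrees separately from the adjacency matrix follows [3], and the final case distinction follows [1].

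Sec. II fixes the model, Sec. III describes the detectors, and Sec. IV states the guarantees. The Appendix contains the proofs.

## II. Problem Statement

Let $G$ be an undirected graph on $N$ nodes with adjacency matrix $A$, degrees $d_i$ and $D={\rm Diag}(d_i)$. Put
$$A_{\sf norm}=D^{-1/2}AD^{-1/2},\qquad L=D-A,\qquad L_{\sf norm}=I-A_{\sf norm},$$
where an isolated node gives a zero row of $A_{\sf norm}$. The shift operator $S$ is one of $A,A_{\sf norm},L,L_{\sf norm}$. Its orthonormal eigenvectors $v_1,\dots,v_N$ have eigenvalues $\lambda_1,\dots,\lambda_N$, listed in increasing order for Laplacians and in decreasing order for adjacency matrices.

**Definition 1.** A filter $\mathcal H(S)=\sum_i h(\lambda_i)v_iv_i^\top$ is *$K$ low pass* if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.

Given $G$, we observe $M$ i.i.d. signals
$$y_m=\mathcal H(S)^{J_m}x_m+w_m,\qquad m=1,\dots,M .$$
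Here $x_m,w_m,J_m$ are independent, $x_m$ and $w_m$ are centered with covariances $I$ and $\sigma^2I$, and $J_m$ is uniform on $\{1,\dots,J\}$.

**Problem 1.** From $K$ and the signals, decide whether the filter is $K$ low pass ($\mathcal T_0$) or not ($\mathcal T_1$).

We write $\mathcal T_{\sf gnd}$ for the true hypothesis and $\widehat{\mathcal T}$ for the decision. For symmetric matrices, $\beta_j(X)$ is the $j$th largest eigenvalue and $\langle X,Y\rangle={\rm tr}(XY)$. For orthogonal projections $P,Q$ of rank $j$, we use the metric
$${\rm dist}(P,Q):=\|P-Q\|_F/\sqrt2=\sqrt{j-\langle P,Q\rangle}.$$

## III. Detecting Low Pass Graph Signals

The covariance and its estimate are
$$C=\frac1J\sum_{\tau=1}^J\mathcal H(S)^{2\tau}+\sigma^2I,\qquad \widehat C=\frac1M\sum_{m=1}^My_my_m^\top .$$
Sorting the $v_i$ by decreasing $|h(\lambda_i)|$ gives eigenvectors $u_1,\dots,u_N$ of $C$ in decreasing order of eigenvalue. Let $\hat u_1,\dots,\hat u_N$ be orthonormal eigenvectors of $\widehat C$, also in decreasing order. Write $U_j=[u_1,\dots,u_j]$ and $P_j=U_jU_j^\top$, and define $V_j,\widehat U_j,\widehat P_j$ likewise.

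The gaps $\Delta_j:=\beta_j(C)-\beta_{j+1}(C)$ do not depend on $\sigma$, so they equal the noiseless gaps used in [1]. When $\Delta_K>0$, Definition 1 says that
$$\mathcal T_{\sf gnd}=\mathcal T_0\iff\{u_1,\dots,u_K\}=\{v_1,\dots,v_K\}.\tag{1}$$
The two detectors of [1] test this condition.

**Case of $K=1$.** Let ${\sf Pos}(u):=\min\{\|(u)_+\|_1,\|(-u)_+\|_1\}$. The detector returns $\mathcal T_0$ if and only if ${\sf Pos}(\hat u_1)<\min_{j\ge2}{\sf Pos}(\hat u_j)$.

**Case of $K\ge2$.** Each partition of the nodes into $K$ nonempty parts defines a rank $K$ orthogonal projection $\Pi$, which averages over each part. The $K$-means score of a matrix or vector $X$ with $N$ rows is
$$\mathbb K^*(X):=\min_\Pi\|(I-\Pi)X\|_F^2 .$$
The detector returns $\mathcal T_0$ if and only if $\mathbb K^*(\widehat U_K)<\delta$.

If $U$ has $K$ orthonormal columns, then $\|(I-\Pi)U\|_F^2=K-\langle\Pi,UU^\top\rangle$. Hence
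$$\sqrt{\mathbb K^*(U)}=\min_\Pi\,{\rm dist}(UU^\top,\Pi).\tag{2}$$

**Definition 2.** Let $p,r>0$ and $p+r\le1$. In $G\sim{\sf SBM}(K,N,r,p)$, the nodes form $K$ blocks of size $N/K$. Edges are unweighted and independent, with probability $p+r$ within a block and $r$ between blocks. Self-loops may be allowed or excluded.

For this case we take $S=L_{\sf norm}$ and work in the regime of [1]:
$$K\ge2,\qquad G\sim{\sf SBM}(K,N,r,p),\qquad p\ge r>0,\qquad \frac pK+r\ge\frac{32\log N+1}{N}.\tag{3}$$

**Proposition 1.** *Under (3), with probability at least $1-2/N$,*
$$\mathbb K^*(V_K)\le\frac{1176K^3\log N}{pN}\le\gamma^2:=\frac{1225K^3\log N}{p(N-K)} .$$

See Appendix B for the proof. For the remaining eigenvectors, we keep the hypothesis made in [1].

**H1.** There is a constant ${\rm c}_{\sf SBM}>0$ such that $\mathbb K^*(v_\ell)\ge{\rm c}_{\sf SBM}$ for all $\ell>K$.

## IV. Finite-Sample Performance Analysis

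The theorems of [1] contain an unspecified constant ${\rm c}_1$ taken from [4, Theorem 2.1], and so they inherit the sub-Gaussian hypothesis of that theorem. We need only the following consequence of it (see Remark 1).

**H2.** There is a constant $\kappa$, independent of $N,M$, such that, given $G$, $(\mathbb E\|y_m\|^{2q})^{1/q}\le\kappa q\,{\rm tr}(C)$ for all integers $q\ge1$.

Throughout, we set ${\rm c}_1:=22\kappa$.

**Proposition 2.** *Fix $G$ and assume H2. With probability at least $1-8/M$, every $j$ with $\Delta_j>0$ satisfies*
$${\rm dist}(\widehat P_j,P_j)<\frac{2{\rm c}_1{\rm tr}(C)}{\Delta_j}\sqrt{\frac{\log M}{M}} .$$

See Appendix C for the proof.

**Case of $K=1$.** Here the graph is fixed.

**Theorem 1.** *Assume H2, $\min_{j\ge2}{\sf Pos}(v_j)\ge{\rm c}_0>0$ and $\min_{j<N}\Delta_j\ge\bar\Delta>0$. If*
$$\sqrt{\frac M{\log M}}\ge\frac{2{\rm c}_1{\rm tr}(C)}{2^{-2.5}{\rm c}_0\bar\Delta/\sqrt N},\tag{4}$$
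*then $\Pr(\widehat{\mathcal T}=\mathcal T_{\sf gnd})\ge1-8/M$.*

See Appendix D for the proof. This implies [1, Theorem 1], where $\sigma^2$ is subtracted from the denominator in (4) and the error probability is $10/M$.

**Case of $K\ge2$.** This is the main result.

**Theorem 2.** *Assume (3), H1, H2, $\Delta_K\ge\bar\Delta>0$ and*
$$\tilde\delta_{\sf min}:=\min\Big\{\sqrt{\delta/2-\gamma^2},\ \sqrt{{\rm c}_{\sf SBM}}-\sqrt\delta\Big\}>0 .$$
*If*
$$\sqrt{\frac M{\log M}}\ge\frac{2{\rm c}_1{\rm tr}(C)}{\tilde\delta_{\sf min}\bar\Delta},\tag{5}$$
*then $\Pr(\widehat{\mathcal T}=\mathcal T_{\sf gnd})\ge1-8/M-2/N$.*

See Appendix E for the proof. To recover [1, Theorem 2], let $\bar\Delta$ be the infimum of $\Delta_K$ over the admissible filters. That theorem assumes (5) with the smaller denominator $\tilde\delta_{\sf min}\bar\Delta/\sqrt{8K}-\sigma^2\ge0$, and concludes with the smaller probability $1-10/M-2/N$. In (5), the noise enters only through ${\rm tr}(C)$.

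**Remark 1.** The hypothesis of [4] is that, for some $a>0$, $\|u^\top y_m\|_{L^q}^2\le(q/a)\,u^\top Cu$ for all $u$ and all $q\ge1$. By Minkowski's inequality,
$$(\mathbb E\|y_m\|^{2q})^{1/q}\le\sum_i\|[y_m]_i\|_{L^{2q}}^2\le(2q/a)\,{\rm tr}(C).$$
Thus H2 holds with $\kappa=2/a$, and our ${\rm c}_1$ depends only on $a$, as does the constant in [4]. Some tail condition is necessary. With $\sigma=0$, an excitation of covariance $I$ can vanish with probability arbitrarily close to one, in which case the samples are almost always zero under either hypothesis.

**Remark 2.** H1, H2, the gap condition and (5) concern the realized graph. Our proof bounds by $8/M+2/N$ the probability that they hold and the detector errs. If they hold only with probability $1-\eta$, as is allowed for H1 in [6], the error bound increases by $\eta$.

## V. Conclusions

Both sampling complexity theorems in the main text of [1] follow from one moment count and one trace inequality, with no upper limit on the noise variance. As in [1], H1 remains a hypothesis. We have not treated the extension to non-white excitation in the supplement of [1].

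## Appendix

### A. Useful Lemmas

**Lemma 1.** *Let $k\ge1$ be an integer and let $\nu\ge k$.*

*(a) Let $X_1,\dots,X_n$ be independent centered vectors in a Euclidean space. If $\mathbb E\|X_i\|^q\le\omega_i$ for $q=2,\dots,2k$ and $\sum_i\omega_i\le\nu$, then*
$$\Pr\Big(\big\|\textstyle\sum_iX_i\big\|>2e\sqrt{k\nu}\Big)\le e^{-2k}.$$

*(b) Let $W$ be a symmetric $N\times N$ matrix with zero diagonal and independent centered entries above the diagonal. If $|W_{ij}|\le1$ and $\sum_j\mathbb EW_{ij}^2\le\nu$ for every $i$, then*
$$\Pr\big(\|W\|_2>2e\sqrt{k\nu}\big)\le Ne^{-2k}.$$

*Proof.* (a) Expand
$$\big\|\textstyle\sum_iX_i\big\|^{2k}=\displaystyle\sum_{i_1,\dots,i_{2k}}\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_{2k-1}},X_{i_{2k}}\rangle .$$
Call a position $s\in\{1,\dots,2k\}$ *new* if $i_s$ has not occurred earlier, and let $F$ be the set of new positions. A term in which some index occurs exactly once has mean zero. Every other term has $|F|\le k$. By Cauchy-Schwarz and independence, its mean is at most $\prod_{s\in F}\omega_{i_s}$.

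Fix $F$ with $|F|\le k$, and sum this bound over $i_{2k},\dots,i_1$ in turn. A new position contributes a factor of at most $\nu$. Any other position repeats an earlier index and contributes at most $k$. The sum is therefore at most
$$\nu^{|F|}k^{2k-|F|}\le(k\nu)^k.\tag{6}$$
There are at most $4^k$ sets $F$, so $\mathbb E\|\sum_iX_i\|^{2k}\le(4k\nu)^k$. Markov's inequality gives (a).

(b) Expand
$$\|W\|_2^{2k}\le{\rm tr}(W^{2k})=\sum W_{i_0i_1}\cdots W_{i_{2k-1}i_{2k}}$$
over closed walks with $i_s\ne i_{s-1}$. Define $F$ as before, counting $i_0$ as having occurred. A walk that uses some undirected edge exactly once has mean zero. Every other walk uses at most $k$ distinct edges. Steps to new nodes use distinct edges, so $|F|\le k$. Since $|W_{ij}|\le1$, the mean of the term is at most $\prod_{s\in F}\mathbb EW_{i_{s-1}i_s}^2$.

Fix $i_0$ and $F$. A new position again contributes at most $\nu$. Any other step goes to one of at most $k$ visited nodes other than the current one. Thus (6) applies, and $\mathbb E\|W\|_2^{2k}\le N(4k\nu)^k$. Markov's inequality gives (b). ∎

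**Lemma 2** (cf. [10]). *Let $P,Q$ project onto $j$ leading eigenvectors of symmetric matrices $X,Y$, respectively, and let $g=\beta_j(X)-\beta_{j+1}(X)$. Then*
$$g\cdot{\rm dist}(P,Q)\le\min\big\{\sqrt2\,\|X-Y\|_F,\ 2\sqrt j\,\|X-Y\|_2\big\}.$$

*Proof.* Put $\rho={\rm dist}(P,Q)$. In the eigenbasis of $X$, we have $0\le Q_{ii}\le1$ and $\sum_{i\le j}(1-Q_{ii})=\sum_{i>j}Q_{ii}=\rho^2$. Hence
$$\langle X,P-Q\rangle=\sum_{i\le j}\beta_i(X)(1-Q_{ii})-\sum_{i>j}\beta_i(X)Q_{ii}\ge g\rho^2 .$$
Exchanging $X$ and $Y$ gives $\langle Y,Q-P\rangle\ge0$. Adding the two inequalities,
$$g\rho^2\le\langle X-Y,P-Q\rangle .$$
The matrix $P-Q$ has Frobenius norm $\sqrt2\rho$. Its rank is at most $2j$, so its nuclear norm is at most $2\sqrt j\rho$. Both bounds follow. ∎

### B. Proof of Proposition 1

Let $\Pi_\star$ average over the true blocks. The matrix of edge probabilities is
$$B=\frac{pN}K\,\Pi_\star+r\mathbf 1\mathbf 1^\top .$$
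Since $\Pi_\star\mathbf 1=\mathbf 1$, the projection onto its top $K$ eigenvectors is $\Pi_\star$, and its $K$th gap is $pN/K$. Each row of $B$ sums to $d:=N(p/K+r)$.

Take $k=\lceil\log N\rceil$. By (3), $N\ge d>32\log N>22$. Thus $\log N>3$, $k\le\frac43\log N\le d$, and
$$2e\sqrt{kd}+1\le6.3\sqrt{d\log N}+1\le t:=7\sqrt{d\log N}.$$

Let $W$ be the off-diagonal part of $A-B$, so that $\mathbb E|W_{ij}|^q\le B_{ij}$ for $q\ge2$. With $\nu=d$, apply Lemma 1(b) to $W$ and Lemma 1(a) to each of its $N$ row sums. The diagonal entries of $A-B$ lie in $[-1,1]$. Therefore, with probability at least $1-2Ne^{-2k}\ge1-2/N$,
$$\|A-B\|_2\le t,\qquad\max_i|d_i-d|\le t.\tag{7}$$

Suppose that (7) holds. We have
$$[A-dA_{\sf norm}]_{ij}=\big(\sqrt{d_id_j}-d\big)[A_{\sf norm}]_{ij},$$
and $\sqrt{d_id_j}$ lies between $d_i$ and $d_j$, hence within $t$ of $d$. So for any vector $x$,
$$|x^\top(A-dA_{\sf norm})x|\le t\sum_{A_{ij}=1}\frac{|x_ix_j|}{\sqrt{d_id_j}}\le\frac t2\sum_{A_{ij}=1}\Big(\frac{x_i^2}{d_i}+\frac{x_j^2}{d_j}\Big)\le t\|x\|^2 .$$
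It follows that $\|dA_{\sf norm}-B\|_2\le2t$. The columns of $V_K$ are leading eigenvectors of $dA_{\sf norm}$, so (2) and Lemma 2 give
$$\mathbb K^*(V_K)\le\frac{4K(2t)^2}{(pN/K)^2}=\frac{784K^3d\log N}{(pN)^2}.$$
Finally, $d\le\frac32pN$ because $K\ge2$ and $r\le p$. ∎

### C. Proof of Proposition 2

We may assume $M>8$. Put
$$k=\lfloor\tfrac12\log M\rfloor\ge1,\qquad b=8k\kappa\,{\rm tr}(C),\qquad X_m=(y_my_m^\top-C)/b .$$
Since $b\|X_m\|_F\le\|y_m\|^2+\mathbb E\|y_m\|^2$, H2 and Minkowski's inequality give, for $2\le q\le2k$,
$$\mathbb E\|X_m\|_F^q\le\Big(\frac q{4k}\Big)^q\le\Big(\frac q{4k}\Big)^22^{2-q}\le\frac1{k^2}.$$
Also $M\ge e^{2k}\ge(2k)^3/6\ge k^3$, so Lemma 1(a) applies with $\nu=M/k^2$. With probability at least $1-e^{-2k}\ge1-8/M$,
$$\sqrt2\,\|\widehat C-C\|_F\le\frac{\sqrt2\,b}M\cdot2e\sqrt{\frac Mk}\le16e\kappa\,{\rm tr}(C)\sqrt{\frac{\log M}M}.$$
As $16e\kappa<2{\rm c}_1$, the Frobenius bound in Lemma 2 completes the proof. ∎

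### D. Proof of Theorem 1

Replacing $v_1$ by its entrywise absolute value preserves the extremality of its Rayleigh quotient. Moreover, $\lambda_1$ is simple because all gaps of $C$ are positive. Hence $v_1=\pm|v_1|$ and ${\sf Pos}(v_1)=0$.

On the event of Proposition 2, (4) gives $\|\widehat P_j-P_j\|_F<{\rm c}_0/(4\sqrt N)$ for all $j$; the cases $j=0,N$ are trivial. Since ${\sf Pos}$ is even, we may choose signs so that $z_j:=\hat u_j^\top u_j\ge0$. From $2-2z_j\le2-2z_j^2$ we get
$$\|\hat u_j-u_j\|_2\le\|\hat u_j\hat u_j^\top-u_ju_j^\top\|_F\le\|\widehat P_j-P_j\|_F+\|\widehat P_{j-1}-P_{j-1}\|_F<\frac{{\rm c}_0}{2\sqrt N}.$$
The function ${\sf Pos}$ is 1-Lipschitz in the $\ell_1$ norm. Thus ${\sf Pos}(\hat u_j)<{\rm c}_0/2$ for the index with $u_j=v_1$, and ${\sf Pos}(\hat u_j)>{\rm c}_0/2$ for all others. The detector returns $\mathcal T_0$ exactly when $u_1=v_1$, which is correct by (1). ∎

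### E. Proof of Theorem 2

Apply Proposition 1 to the graph, and Proposition 2 conditionally on the graph. By (5), outside an event of probability at most $2/N+8/M$, we have $\mathbb K^*(V_K)\le\gamma^2$ and ${\rm dist}(\widehat P_K,P_K)<\tilde\delta_{\sf min}$. Then (2) and the triangle inequality give
$$\Big|\sqrt{\mathbb K^*(\widehat U_K)}-\sqrt{\mathbb K^*(U_K)}\Big|<\tilde\delta_{\sf min}.$$

*1) When $\mathcal T_{\sf gnd}=\mathcal T_0$:* By (1), $\mathbb K^*(U_K)=\mathbb K^*(V_K)$. Hence
$$\mathbb K^*(\widehat U_K)<(\gamma+\tilde\delta_{\sf min})^2\le2\gamma^2+2\tilde\delta_{\sf min}^2\le\delta .$$

*2) When $\mathcal T_{\sf gnd}=\mathcal T_1$:* By (1), some $v_\ell$ with $\ell>K$ is a column of $U_K$. Deleting columns cannot increase the score, so $\mathbb K^*(U_K)\ge{\rm c}_{\sf SBM}$ by H1. Hence
$$\sqrt{\mathbb K^*(\widehat U_K)}>\sqrt{{\rm c}_{\sf SBM}}-\tilde\delta_{\sf min}\ge\sqrt\delta .$$

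In both cases $\widehat{\mathcal T}=\mathcal T_{\sf gnd}$. ∎
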